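# Samples and conservatism in ambiguous chance constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many sampled constraints are needed to solve an ambiguous chance constrained problem with a general uncertainty set of measures. Two quantities govern the answer. The *spread* $\tau$ is the mass of the smallest measure that nearly dominates every member of the uncertainty set. The *conservatism* is $K$ if the solution must be feasible at risk level $\epsilon$ and cost no more than the optimum at level $\epsilon/K$. For affine constraints in $n$ variables, and every totally bounded set of atomless measures, we show that the optimal sample size is $\tau(1+n/K)/\epsilon$ whenever $K\le\sqrt\tau$ or $\tau\ge n^2$. This holds for $K\ge16$, up to logarithmic factors and a constant factor in the tolerance that defines $\tau$. Thus ambiguity creates a trade-off between samples and conservatism that is absent for a single measure. The upper bound covers all convex constraints of finite VC dimension, and is attained by a convex combination of the solutions of adaptively sampled problems. As a consequence we obtain matching bounds for uncertainty sets tiled by Prohorov balls.

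## 1 Introduction

When a constraint depends on random parameters whose law is only known to lie in a set $\mathcal Q$, one is led to the *ambiguous chance constrained problem*

$$
\begin{array}{rl} v(\epsilon)=\min & \mathbf c^T\mathbf x\\ \text{s.t.} & \operatorname{err}(\mathbf x):=\sup_{\mathbb Q\in\mathcal Q}\mathbb Q\big(f(\mathbf x,\mathbf H)>0\big)\le\epsilon,\\ & \mathbf x\in\mathcal X.\end{array}\tag{1}
$$

Here $\mathcal X\subset\mathbf R^n$ is compact and convex, and $f(\cdot,\mathbf h)$ is convex and lower semicontinuous for each $\mathbf h\in\mathcal H$.

If $\mathcal Q$ is a single measure, (1) can be approximated by imposing sampled constraints. Of the order of $n/\epsilon$ samples make the solution feasible [4, 5, 9]. Discarding some of the samples brings the cost close to the optimum [6, 15]. For affine constraints this requires hardly any more samples, provided a constant factor in the risk level is tolerated.

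Erdoğan and Iyengar [11] extended the sampling approach to a ball in the Prohorov metric. They sample from the center of the ball and make each sampled constraint robust. They suggested tiling a general $\mathcal Q$ by such balls, and left open how to choose the centers. They also asked for lower bounds on the sample size that reflect the ambiguity. Later work treats other balls around a reference measure [16, 19], and searches for a good sampling measure for a parametric family [13]. These methods fix the sampling measure in advance. For $k$ unrelated tiles they need of the order of $nk/\epsilon$ samples.

Learning Theory suggests that adaptive sampling should do better. A class of VC dimension $d$ can be learned for $k$ distributions with a sample size nearly linear in $d+k$ [2, 7, 17, 20]. However, these algorithms return a majority vote or a random hypothesis, and neither is a decision $\mathbf x\in\mathcal X$. Zhang et al. [20] show that returning a single member of the class can restore the product $dk$; see also [14]. These results do not say what convexity allows.

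We show that for convex problems the answer depends on the required quality of the solution.

**Definition 1** *A point $\mathbf x\in\mathcal X$ is an $(\epsilon,K)$-solution of (1) if $\operatorname{err}(\mathbf x)\le\epsilon$ and $\mathbf c^T\mathbf x\le v(\epsilon/K)$.*

We always assume that (1) is feasible at level $\epsilon/K$. The case $K=\infty$ compares the cost with that of the robust problem.

The main contributions of this paper are as follows.

(a) We associate with $\mathcal Q$ a number $\tau$, its spread, which counts its essentially different members. The spread is at most the number $k$ of tiles, and can be far smaller when the tiles overlap. We also give a rule for selecting centers whose upper envelope attains the spread up to constants.

(b) For convex constraints of VC dimension $d$ we compute an $(\epsilon,K)$-solution from
$$\tilde O\Big(\frac1\epsilon\Big(\tau+\frac{d\tau}K+d\sqrt\tau\Big)\Big)$$
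samples (Theorem 1). The number of tiles enters only through the logarithmic factors.

(c) We prove that affine constraints in $n$ variables require $\tau(1+n/K)/\epsilon$ samples, up to a logarithm (Theorem 2). This holds for *each* totally bounded set of atomless measures, and for every adaptive way of choosing the samples. Hence (b) is optimal when $K\le\sqrt\tau$, and for all $K$ when $\tau\ge n^2$. Without adaptivity, or without convexity, of the order of $n\tau/\epsilon$ samples are needed even for $K=\infty$.

The scheme in (b) solves about $\min\{K,\sqrt\tau\}$ sampled problems. Every one of their solutions may be infeasible. We show that their convex hull nevertheless contains a feasible point, and that only $\tilde O(\tau/\epsilon)$ further samples are needed to find it. These two steps, Lemmas 5 and 6, are the core of the paper.

Several ingredients are borrowed. Doubling the weights of violated constraints goes back to Clarkson [8] and was applied to distributions in [7, 17]. Training samples are reused across rounds in [20], and test samples in [10]. As in [20], our lower bound hides one good candidate among many. To make this work on a convex set we use expanders in the manner of sparse recovery [1].

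Section 3 collects known tools and Section 4 introduces the spread. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats Prohorov tilings, and Section 8 lists what remains open.

## 2 Notation

We write $[k]=\{1,\dots,k\}$, and $\|\mu\|$ for the total mass of a measure $\mu$. The total variation distance is $\sup_{\mathcal A}|\mathbb Q(\mathcal A)-\mathbb Q'(\mathcal A)|$, and "totally bounded" refers to this distance. The letter $C$ denotes absolute constants. Suprema and selections are assumed to be measurable.

The violation set of $\mathbf x$ is $\mathcal A(\mathbf x)=\{\mathbf h:f(\mathbf x,\mathbf h)>0\}$, and $d\ge1$ is a bound on the VC dimension of these sets. We call $f$ *affine* if $f(\mathbf x,\mathbf h)=\mathbf a(\mathbf h)^T\mathbf x+b(\mathbf h)$; then one can take $d=n$. For a system of $l$ second-order cone constraints, or of $l$ linear matrix inequalities of order $p$, one can take $d=O(n\ln 2l)$ and $d=O(n\ln 2lp)$ respectively [12].

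A *scheme* is given $\mathcal Q,\mathcal X,\mathbf c,\epsilon,K$ and $d$, and has access to $f$ only through samples. To take a sample it chooses a point $\mathbf h$, by any randomized and adaptive rule, and receives the constraint $f(\cdot,\mathbf h)$. It takes at most $N$ samples, and must return an $(\epsilon,K)$-solution with probability at least $2/3$. We count samples and do not restrict computation.

## 3 Tools from Learning Theory and topology

Nothing in this section is new. The first lemma follows from the relative Vapnik-Chervonenkis inequalities [3, Theorem 5.1], Sauer's Lemma, and the inequality $2\sqrt{ab}\le a/2+2b$.

**Lemma 1** *Let $\mu$ be a finite measure and $\mathfrak B$ a finite family of sets. Draw $N=s\|\mu\|$ independent points from $\mu/\|\mu\|$, and let $Z(\mathcal A)$ be the number that fall in $\mathcal A$. With probability at least $0.99$, every set $\mathcal A=\mathcal A(\mathbf x)\cap\mathcal B$ with $\mathbf x\in\mathcal X$ and $\mathcal B\in\mathfrak B$ satisfies*
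$$s\mu(\mathcal A)\le2Z(\mathcal A)+D,\qquad Z(\mathcal A)\le2s\mu(\mathcal A)+D,\tag{2}$$
*where $D=4\big(d\ln(2N+1)+\ln|\mathfrak B|+\ln800\big)$.*

A *sample of rate $s$ on $\mathcal B$* is a Poisson process with intensity $s\mu$ restricted to $\mathcal B$. Its restrictions to disjoint sets are independent. If such sets are explored one after another, each chosen on the basis of the points already found, then each restriction is conditionally Poisson with the original intensity.

For a Poisson or binomial variable $Y$ we use the Chernoff bounds
$$\Pr(Y\ge2m)\le e^{-m/3}\ \text{ if }\mathbb EY\le m,\qquad \Pr(Y\le m/2)\le e^{-m/8}\ \text{ if }\mathbb EY\ge m.\tag{3}$$
We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^u$ with probability at most $e^{-u}$.

The last tool is a classical relative of Sperner's Lemma.

**Lemma 2** *Suppose closed sets $\mathcal F_1,\dots,\mathcal F_T$ cover the unit simplex in $\mathbf R^T$, and each $\mathcal F_t$ contains the facet $\{\lambda_t=0\}$. Then they have a common point.*

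**Proof:** The case $T=1$ is trivial. Suppose $T\ge2$ and there is no common point. With indices modulo $T$, the formula $\psi(\lambda)_{t+1}=\operatorname{dist}(\lambda,\mathcal F_t)/\sum_r\operatorname{dist}(\lambda,\mathcal F_r)$ defines a continuous map of the simplex into itself. It has a fixed point $\lambda$, which lies in some $\mathcal F_t$. Then $\lambda_{t+1}=0$, so $\lambda\in\mathcal F_{t+1}$, so $\lambda_{t+2}=0$, and so on. This gives $\lambda=0$, a contradiction. ■

## 4 The spread of an uncertainty set

**Definition 2** *The spread of $\mathcal Q$ at tolerance $\alpha$ is*
$$\tau_\alpha=\inf\big\{\|\mu\|:\ \mathbb Q(\mathcal A)\le\mu(\mathcal A)+\alpha\ \text{ for all }\mathbb Q\in\mathcal Q\text{ and all }\mathcal A\big\}.$$

For $\alpha=0$ this is the Shtarkov sum of universal coding [18]. We always have $\tau_\alpha\ge1-\alpha$. If $\mathcal Q$ is covered by $k$ total variation balls of radius $\alpha$, then $\tau_\alpha\le k$. For $k$ mutually singular measures, $\tau_\alpha=k(1-\alpha)$. For the Gaussian measures with identity covariance and mean in $[0,b]^p$ we have $\tau_0=(1+b/\sqrt{2\pi})^p$, whereas the number of tiles grows like $\alpha^{-p}$.

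The next lemma identifies the spread with a packing number, and its proof selects the centers. For finite $\mathcal F\subset\mathcal Q$, let $\mu_{\mathcal F}$ be the measure whose density is the pointwise maximum of the densities of the members of $\mathcal F$.

**Lemma 3** *Suppose the members of $\mathcal Q$ are atomless, $0<\alpha<1$, and $\tau_{\alpha/2}<\infty$. Let $\nu$ be the largest number of disjoint sets each of which has probability at least $\alpha$ under some member of $\mathcal Q$. Then there is $\mathcal F\subset\mathcal Q$ with $|\mathcal F|\le\nu$ such that $\mathbb Q(\mathcal A)\le\mu_{\mathcal F}(\mathcal A)+3\alpha$ for all $\mathbb Q\in\mathcal Q$ and all $\mathcal A$, and*
$$\tau_{3\alpha}\le\|\mu_{\mathcal F}\|\le2\alpha\nu\le4\tau_{\alpha/2}.$$

**Proof:** Any measure admissible for $\tau_{\alpha/2}$ gives mass at least $\alpha/2$ to each of the disjoint sets. This proves the last inequality.

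For any finite $\mathcal F$, partition $\mathcal H$ into sets $\mathcal B_{\mathbb Q}$, $\mathbb Q\in\mathcal F$, such that $\mathbb Q$ has the largest density on $\mathcal B_{\mathbb Q}$. Each $\mathcal B_{\mathbb Q}$ contains $\lfloor\mathbb Q(\mathcal B_{\mathbb Q})/\alpha\rfloor$ disjoint sets of $\mathbb Q$-probability $\alpha$. Hence $\|\mu_{\mathcal F}\|\le\alpha(\nu+|\mathcal F|)$, and
$$\Phi(\mathcal F):=\|\mu_{\mathcal F}\|-2\alpha|\mathcal F|\le\alpha(\nu-|\mathcal F|).$$
Since $\Phi(\emptyset)=0$, we can choose $\mathcal F$ with $\Phi(\mathcal F)\ge\max\{0,\sup\Phi-\alpha\}$. Then $|\mathcal F|\le\nu$ and $\|\mu_{\mathcal F}\|\le2\alpha\nu$. Finally, every $\mathbb Q\in\mathcal Q$ satisfies $\|(\mathbb Q-\mu_{\mathcal F})_+\|=\|\mu_{\mathcal F\cup\{\mathbb Q\}}\|-\|\mu_{\mathcal F}\|\le3\alpha$. ■

**Corollary 1** *Suppose the members of $\mathcal Q$ are atomless and $\tau_{\epsilon/12}<\infty$. For every convex $f$, the ordinary sampled problem with $\lceil24n\tau_{\epsilon/12}/\epsilon\rceil$ independent samples from a suitable single measure yields an $(\epsilon,\infty)$-solution with probability at least $2/3$.*

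**Proof:** Take $\alpha=\epsilon/6$ in Lemma 3 and sample from $\mu_{\mathcal F}/\|\mu_{\mathcal F}\|$. A point with $\operatorname{err}=0$ almost surely satisfies all the samples, which gives the bound on the cost. By [4], with ties suitably broken, the solution has expected violation probability at most $n/(N+1)$ under the sampling measure. So $\mathbb E\,\mu_{\mathcal F}(\mathcal A(\hat{\mathbf x}))\le\epsilon/6$, and Markov's inequality completes the proof. ■

## 5 Adaptively sampled problems

**Theorem 1** *Fix $0<\epsilon<1$ and $K\in[16,\infty]$. Suppose every member of $\mathcal Q$ is within total variation distance $\epsilon/4$ of one of $\mathbb Q_1,\dots,\mathbb Q_k\in\mathcal Q$. Let $\tau=\tau_{\epsilon/4}$. Then there is a scheme with*
$$N\le\frac{C\ln^7(2kd/\epsilon)}{\epsilon}\Big(\tau+\frac{d\tau}K+d\sqrt\tau\Big).$$
*If the $\mathbb Q_j$ are unknown and can only be sampled, the same bound holds with $\tau=k$.*

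The proof occupies the rest of this section.

### 5.1 Tiles and parameters

Let $\mu_0$ be admissible for $\tau_{\epsilon/4}$, with $\|\mu_0\|\le2\tau_{\epsilon/4}$. Let $q_j\le1$ be the density of $\min(\mathbb Q_j,\mu_0)$ with respect to $\mu_0$. Put
$$\Omega=\mathcal H\times[0,1],\qquad\mu=\mu_0\times\text{Lebesgue},\qquad\mathcal E_j=\{(\mathbf h,u):u\le q_j(\mathbf h)\}.$$
If the $\mathbb Q_j$ can only be sampled, take instead $\Omega=\mathcal H\times[k]$ and $\mathcal E_j=\mathcal H\times\{j\}$, and let $\mu$ equal $\mathbb Q_j$ on $\mathcal E_j$.

From now on $\tau$ denotes $\|\mu\|\in[3/4,2k]$. We regard $\mathcal A(\mathbf x)$ as a subset of $\Omega$ and put $V_j(\mathbf x)=\mu(\mathcal E_j\cap\mathcal A(\mathbf x))$. Let $\mathbf x^*$ be optimal at level $\epsilon/K$. In both constructions
$$\mu(\mathcal E_j)\le1,\qquad V_j(\mathbf x^*)\le\epsilon/K,\qquad\operatorname{err}(\mathbf x)\le\max_jV_j(\mathbf x)+\epsilon/2 .$$
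It therefore suffices to find $\hat{\mathbf x}$ with $\mathbf c^T\hat{\mathbf x}\le\mathbf c^T\mathbf x^*$ and $V_j(\hat{\mathbf x})\le\epsilon/2$ for all $j$.

For a large absolute constant $C_0$, set
$$L=\lceil C_0\ln(2kd/\epsilon)\rceil,\qquad\theta=\frac{\epsilon}{3000L^3},\qquad T=\Big\lfloor\min\Big\{\frac K{45000L^3},\,1+\sqrt\tau\Big\}\Big\rfloor.$$
We take $C_0$ so large that $k$, $T$ and all the expected sample sizes below are at most $e^{L/100}$. An event is *negligible* if its probability tends to zero uniformly as $C_0\to\infty$.

If $T=0$, one sampled problem is enough. Apply Lemma 1 with $\mathfrak B=\{\mathcal E_1,\dots,\mathcal E_k\}$ and $N=\lceil12\tau dL/\epsilon\rceil$, so that $D\le dL$. Minimize the cost subject to $Z(\mathcal E_j\cap\mathcal A(\mathbf x))\le2s\epsilon/K+dL$ for all $j$. By (2), $\mathbf x^*$ is feasible for this problem, and its solution has $V_j\le4\epsilon/K+3dL/s\le\epsilon/2$. Since $K<45000L^3$, the sample size is $O(L^4d\tau/(K\epsilon))$.

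Assume henceforth that $T\ge1$. Put
$$\eta=\frac\theta{15T}\ge\frac\epsilon K,\qquad\sigma=\frac{dL}\eta,$$
and let $s$ be the least number $s\ge L(1+d/T)/\theta$ for which $s\tau$ is an integer.

### 5.2 Generating the vertices

Draw a *base sample* of $s\tau$ independent points from $\mu/\tau$, with counting function $Z$. Draw also $L+1$ independent samples of rate $1/\theta$ on $\Omega$, called *layers*. Give each tile the weight $w_j=1/k$, and write $W=\sum_jw_j$. For $t=1,\dots,T$ do the following.

1. Enlarge the *training sample*, initially empty, so that it is the union over $j$ of samples of rate $\sigma w_j$ on $\mathcal E_j$.
2. Let the *vertex* $\mathbf x_t$ minimize the cost over the points of $\mathcal X$ that violate at most $2s\theta$ base points in each $\mathcal E_j$, and at most $2\sigma\eta W$ training points in total.
3. A point of the $i$-th layer *fires* if $\mathbf x_t$ is the $i$-th vertex to violate it. *Flag* each $j$ for which a point of $\mathcal E_j$ fires, and double $w_j$.

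The scheme gives up if the problem in step 2 is infeasible or if $W$ exceeds $100$. Let $\mathcal S_j$ be the set of rounds in which $j$ is flagged, and let
$$\mathcal N_j=\mathcal E_j\cap\bigcup_{t\notin\mathcal S_j}\mathcal A(\mathbf x_t).$$
The next lemma says that each tile objects to few vertices, and that all the other vertices together violate little of it.

**Lemma 4** *With probability at least $0.95$ the scheme does not give up, and for all $t$ and $j$,*
$$\mathbf c^T\mathbf x_t\le\mathbf c^T\mathbf x^*,\qquad|\mathcal S_j|\le L,\qquad\mu(\mathcal N_j)\le4L\theta.\tag{4}$$

**Proof:** Let $w_{j,t}$ and $W_t\ge1$ be the weights and their sum at the start of round $t$. Realize the training sample as the restriction of a Poisson process $\Pi$ on $\Omega\times[0,100]$, of intensity $\sigma\mu\times\text{Lebesgue}$, to the growing region
$$\mathcal R_t=\Big\{(\omega,u):u\le\sum_jw_{j,t}\mathbf 1_{\mathcal E_j}(\omega)\Big\}.$$

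*The cost.* Since $s\theta\ge L$, (3) shows that $\mathbf x^*$ meets the conditions on the base sample, outside a negligible event. Let $Y_t$ be the number of training points that $\mathbf x^*$ violates in round $t$, and let $m_t^*=\sigma\sum_jw_{j,t}V_j(\mathbf x^*)\le\sigma\eta W_t$. The increments of $Y_t$ are conditionally Poisson, so $2^{Y_t}e^{-m_t^*}$ is a martingale. By Ville's inequality, outside an event of probability $e^{-dL/3}$ we have $Y_t\ln2\le m^*_t+\sigma\eta/3$ for all $t$. Then $Y_t\le2\sigma\eta W_t$. So $\mathbf x^*$ is always feasible in step 2, which gives the first part of (4).

*The weighted violation.* We claim that outside a negligible event every vertex satisfies
$$\sum_jw_{j,t}V_j(\mathbf x_t)\le15\eta W_t=\theta W_t/T.\tag{5}$$
Let $\Pi'$ be an independent copy of $\Pi$. Call the points of $\Pi$ red and those of $\Pi'$ blue. Condition on $\Pi\cup\Pi'$, on the base sample and on the layers. The colors are then independent fair coins, which are revealed as $\mathcal R_t$ grows.

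By Sauer's Lemma, outside a negligible event the sets $\mathcal A(\mathbf x)$ have at most $e^{dL/2}$ traces on $\Pi\cup\Pi'$. For a fixed trace, let $r_t$ and $b_t$ count its red and blue points in $\mathcal R_t$. Then $(3/2)^{b_t}(1/2)^{r_t}$ is a martingale. By Ville's inequality and a union bound, outside a negligible event all these martingales stay below $e^{dL}$. Hence $b_t\le2r_t+3dL$ for every trace and every $t$.

For the trace of $\mathbf x_t$ we have $r_t\le2\sigma\eta W_t$. Now drop the conditioning. The run of the scheme does not depend on $\Pi'$. Given the run, the blue count of this trace is therefore Poisson with mean $m_t=\sigma\sum_jw_{j,t}V_j(\mathbf x_t)$. By (3), outside a negligible event $m_t\le2b_t+L$ for all $t$. Thus $m_t\le8\sigma\eta W_t+7dL\le15\sigma\eta W_t$, which is (5).

*The number of flags.* Let $\mathcal D_t$ be the set of points of $\mathcal A(\mathbf x_t)$ that are violated by at most $L$ earlier vertices. In each layer, the regions in which points can fire in different rounds are disjoint. So, given the earlier firings and $\mathbf x_1,\dots,\mathbf x_t$, the points that fire in round $t$ form a sample of rate $1/\theta$ on $\mathcal D_t$. Tile $j$ is therefore flagged with conditional probability
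$$1-e^{-a_{j,t}},\qquad\text{where}\quad a_{j,t}=\mu(\mathcal E_j\cap\mathcal D_t)/\theta\le V_j(\mathbf x_t)/\theta.$$

When (5) holds, the conditional expectation of $W_{t+1}$ is at most $(1+1/T)W_t$. Stop $W_t$ when (5) fails or the scheme gives up. The stopped process has expectation at most $e$, so it exceeds $100$ with probability at most $e/100$. When $W_{T+1}\le100$ we have $|\mathcal S_j|\le\log_2(100k)\le L$ for all $j$.

*The unflagged rounds.* Fix $j$. Form a product with the factor $1/2$ for each flagged round and the factor $e^{a_{j,t}/2}$ for each unflagged round. With $u=e^{-a_{j,t}/2}$, the conditional mean of a factor is $u+(1-u^2)/2\le1$. So outside a negligible event the product is at most $e^L$ for every $j$. Together with $|\mathcal S_j|\le L$ this gives $\sum_{t\notin\mathcal S_j}a_{j,t}\le4L$.

If $\omega\in\mathcal N_j$, consider the first $t\notin\mathcal S_j$ with $\omega\in\mathcal A(\mathbf x_t)$. At most $L$ earlier vertices violate $\omega$, so $\omega\in\mathcal D_t$. Hence $\mu(\mathcal N_j)\le\theta\sum_{t\notin\mathcal S_j}a_{j,t}\le4L\theta$. ■

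### 5.3 The convex hull contains a feasible point

For nonzero $\lambda\in\mathbf R_+^T$ let $\mathbf x(\lambda)=\sum_t\lambda_t\mathbf x_t/\sum_t\lambda_t$. For $\omega\in\Omega$ define
$$\mathcal K_\omega=\{0\}\cup\{\lambda:\omega\notin\mathcal A(\mathbf x(\lambda))\},\qquad\mathcal S(\omega)=\{t:\omega\in\mathcal A(\mathbf x_t)\}.$$
The set $\mathcal K_\omega$ is a closed convex cone. It contains the unit vector $\mathbf e_t$ exactly when $t\notin\mathcal S(\omega)$. Let $\lambda^\omega\in\mathcal K_\omega$ be obtained from $\lambda$ by setting the coordinates in $\mathcal S(\omega)$ to zero. Let $\mathcal G=\{\omega:|\mathcal S(\omega)|\le L\}$.

We charge violations to individual vertices through the sets
$$\mathcal B_t(\lambda)=\big\{\omega\in\mathcal G\cap\mathcal A(\mathbf x_t):\ L\lambda_t\mathbf e_t+\lambda^\omega\notin\mathcal K_\omega\big\}.$$
The *load* of vertex $t$ is $\ell_t(\lambda)=\max_j\mu(\mathcal E_j\cap\mathcal B_t(\lambda))$. The following properties are immediate.

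- (P1) $\mathcal B_t(\lambda)$ is empty if $\lambda_t=0$, and is unchanged by positive scaling of $\lambda$.
- (P2) If $\lambda'\ge\lambda$ and $\lambda'_t=\lambda_t$, then $\mathcal B_t(\lambda')\subset\mathcal B_t(\lambda)$.
- (P3) The set $\{\lambda:\omega\in\mathcal B_t(\lambda)\}$ is relatively open. Hence $\ell_t$ is lower semicontinuous, by Fatou's Lemma.

Suppose $\omega\in\mathcal G$ lies in none of the sets $\mathcal B_t(\lambda)$, $t\in\mathcal S(\omega)$. Then
$$\lambda=\frac1L\sum_{t\in\mathcal S(\omega)}\big(L\lambda_t\mathbf e_t+\lambda^\omega\big)+\Big(1-\frac{|\mathcal S(\omega)|}L\Big)\lambda^\omega\in\mathcal K_\omega.$$
Every $\omega\in\mathcal E_j\setminus\mathcal N_j$ has $\mathcal S(\omega)\subset\mathcal S_j$. Therefore (4) implies
$$V_j(\mathbf x(\lambda))\le4L\theta+L\max_t\ell_t(\lambda).\tag{6}$$

For $j_1,\dots,j_T\in[k]$ and $\mathcal I\subset[T]$, put
$$\mathcal U_t=\mathcal E_{j_t}\setminus\bigcup_{r<t}\mathcal E_{j_r},\qquad\mathcal U_{\mathcal I}=\bigcup_{t\in\mathcal I}\mathcal U_t.$$
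Apply Lemma 1 to the base sample, with $\mathfrak B$ the family of all the sets $\mathcal U_{\mathcal I}$. Since $|\mathfrak B|\le(2k)^T$, we have $D\le(d+T)L\le s\theta T$.

The base sample may be far too small to certify any single tile. It does, however, control $T$ tiles on average, because all $T$ are evaluated at the same point of $\mathcal X$.

**Lemma 5** *Let $\rho=328L^2\theta$. If (2) and (4) hold, then $\sum_t\ell_t(\lambda)\le\rho T$ for every $\lambda$. Consequently some $\lambda^*$ in the unit simplex has $\ell_t(\lambda^*)\le\rho$ for all $t$.*

**Proof:** Fix $\lambda$. Let $j_t$ attain the maximum in $\ell_t(\lambda)$, and let $\mathcal U=\mathcal U_{[T]}$. Let $\xi_1,\dots,\xi_T\in\{0,1\}$ be independent with mean $p=1/(2L)$. Write $\lambda\xi$ for the coordinatewise product, and let $\mathcal A_\xi=\mathcal A(\mathbf x(\lambda\xi))$, with $\mathcal A_\xi=\emptyset$ if $\lambda\xi=0$. All probabilities and expectations in this proof refer to $\xi$ alone.

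*From loads to violations.* Let $\omega\in\mathcal B_t(\lambda)$, and define
$$g(\kappa)=\max\{u\ge0:u\mathbf e_t+\kappa^\omega\in\mathcal K_\omega\},\qquad\kappa\in\mathbf R^T_+.$$
This is finite because $\mathcal K_\omega$ is a closed cone that omits $\mathbf e_t$. The function $g$ is nonnegative, concave and positively homogeneous, and $g(\lambda)<L\lambda_t$. By Jensen's inequality, $\mathbb Eg(\lambda\xi)\le pg(\lambda)<\lambda_t/2$. So $g(\lambda\xi)<\lambda_t$ with probability at least $1/2$. This event depends only on the coordinates outside $\mathcal S(\omega)$.

Independently, with probability at least $p(1-p)^L\ge p/2$, the index $t$ is the only $r\in\mathcal S(\omega)$ with $\xi_r=1$. When both events occur, $\omega\in\mathcal A_\xi$. For a fixed $\omega$, the second events are disjoint for different $t$. Hence
$$\Pr(\omega\in\mathcal A_\xi)\ge\frac{|\{t:\omega\in\mathcal B_t(\lambda)\}|}{8L}.$$
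Integrating over $\mathcal U$ and using (2), we obtain
$$\sum_t\ell_t(\lambda)\le8L\,\mathbb E\mu(\mathcal A_\xi\cap\mathcal U)\le\frac{8L}s\big(2\,\mathbb EZ(\mathcal A_\xi\cap\mathcal U)+D\big).\tag{7}$$

*Violated base points.* Let $\mathcal I=\{t:\xi_r=0\text{ for all }r\in\mathcal S_{j_t}\}$. Then $\Pr(t\in\mathcal I)\ge1/2$ for each $t$. By step 2 of the scheme, all but at most $2Ls\theta$ of the base points in $\mathcal U_t$ are satisfied by every $\mathbf x_r$ with $r\in\mathcal S_{j_t}$.

For such a point $\omega$, the vectors $\mathbf e_r$, $r\in\mathcal S_{j_t}$, lie in $\mathcal K_\omega$. So if $\lambda\xi\notin\mathcal K_\omega$, this remains true after those coordinates are set to zero. Therefore
$$\Pr(\omega\in\mathcal A_\xi)\le\Pr(\omega\in\mathcal A_\xi\mid t\in\mathcal I)\le2\Pr(\omega\in\mathcal A_\xi,\ t\in\mathcal I).$$
Summing over the base points gives
$$\mathbb EZ(\mathcal A_\xi\cap\mathcal U)\le2Ls\theta T+2\,\mathbb EZ(\mathcal A_\xi\cap\mathcal U_{\mathcal I}).$$

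For $t\in\mathcal I$, convexity gives $\mathcal A_\xi\cap\mathcal U_t\subset\mathcal N_{j_t}$. By (4) and the second inequality in (2),
$$Z(\mathcal A_\xi\cap\mathcal U_{\mathcal I})\le8Ls\theta T+D\le9Ls\theta T.$$
Thus $\mathbb EZ(\mathcal A_\xi\cap\mathcal U)\le20Ls\theta T$, and (7) yields $\sum_t\ell_t(\lambda)\le328L^2\theta T$.

It follows that the sets $\mathcal F_t=\{\ell_t\le\rho\}$ cover the simplex. They are closed by (P3), and they contain the respective facets by (P1). Lemma 2 supplies $\lambda^*$. ■

### 5.4 Finding the feasible point

Estimating the loads uniformly in $\lambda$ could cost an extra factor of $T$. We use the monotonicity (P2) to avoid this.

Draw $L$ new layers of rate $1/\theta$. Assign a point $\omega\in\mathcal G$ of the $i$-th layer to the $i$-th element of $\mathcal S(\omega)$, if there is one. Let $Z_t$ be the counting function of the points assigned to $t$. Given the vertices, $Z_1,\dots,Z_T$ are independent, and $Z_t$ is a sample of rate $1/\theta$ on $\mathcal G\cap\mathcal A(\mathbf x_t)$.

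Say that $\lambda$ *passes test $t$* if
$$Z_t(\mathcal E_j\cap\mathcal B_t(\lambda))\le2\rho/\theta\qquad\text{for all }j.$$
By (P3), the set of vectors that pass a given test is closed. By (P2), it is closed under coordinatewise maxima. It contains $0$. Hence there is a greatest $\hat\lambda\in[0,1]^T$ that passes all the tests. The scheme returns $\hat{\mathbf x}=\mathbf x(\hat\lambda)$.

**Lemma 6** *Suppose $\lambda^*$ is as in Lemma 5. Outside a negligible event, $\hat\lambda\ne0$ and $\ell_t(\hat\lambda)\le4\rho$ for all $t$.*

**Proof:** The vector $\lambda^*$ does not depend on the new layers. By (3) it passes all the tests, outside a negligible event. Then $\hat\lambda\ge\lambda^*\ne0$.

Fix $t$ and condition on $Z_r$ for all $r\ne t$. For $u\in[0,1]$, let $\Lambda(u)$ be the greatest $\lambda\in[0,1]^T$ with $\lambda_t=u$ that passes all tests other than $t$. It exists because $u\mathbf e_t$ passes them.

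We have $\Lambda(\hat\lambda_t)\ge\hat\lambda$, so $\Lambda(\hat\lambda_t)$ also passes test $t$, by (P2). The maximality of $\hat\lambda$ now gives $\hat\lambda=\Lambda(\hat\lambda_t)$.

For $0<u<u'$, (P1) shows that $(u/u')\Lambda(u')$ passes all tests other than $t$. Hence $\Lambda(u)\ge(u/u')\Lambda(u')$. By (P2) and (P1),
$$\mathcal B_t(\Lambda(u))\subset\mathcal B_t(\Lambda(u')).$$
Thus $\mathcal B_t(\hat\lambda)$ belongs to an increasing one-parameter family of sets that does not depend on $Z_t$.

Fix $j$, and consider those sets $\mathcal E_j\cap\mathcal B_t(\Lambda(u))$ whose measure exceeds $4\rho$, if there are any. Their intersection has measure at least $4\rho$. By (3) it contains more than $2\rho/\theta$ points of $Z_t$, except with probability at most $e^{-\rho/(2\theta)}$. Since $\hat\lambda$ passes test $t$, outside this event $\mu(\mathcal E_j\cap\mathcal B_t(\hat\lambda))\le4\rho$. A union bound over $j$ and $t$ completes the proof. ■

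**Proof of Theorem 1:** For large $C_0$, the conclusions of Lemmas 1, 4, 5 and 6 hold together with probability at least $0.9$. Then $\mathbf c^T\hat{\mathbf x}\le\mathbf c^T\mathbf x^*$ by (4). By (6),
$$V_j(\hat{\mathbf x})\le4L\theta+4L\rho\le1316L^3\theta\le\epsilon/2\qquad\text{for all }j.$$
The expected number of samples is at most
$$s\tau+\frac{(2L+1)\tau}\theta+100\sigma=O\Big(\frac{L^4}\epsilon\Big(\tau+\frac{d\tau}T+dT\Big)\Big).$$
Giving up at $100$ times this number adds at most $0.01$ to the probability of failure. Substituting the value of $T$ gives the stated bound. ■

## 6 Lower bounds

**Theorem 2** *Let $\mathcal Q$ be any totally bounded set of atomless probability measures. Let $\epsilon\le1/C$, $K\in[1,\infty]$ and $\tau=\tau_{600\epsilon}$. Every scheme for affine constraints in $n$ variables has*
$$N\ge\frac{\tau}{C\epsilon}\Big(1+\frac n{K\ln(\tau/\epsilon)}\Big).$$

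**Proof:** Put $\alpha=200\epsilon$ and $M=\lceil\tau/(2\alpha)\rceil-1$. For large $C$ we have $M\ge3$. By Lemma 3 there are disjoint sets $\mathcal H_0,\dots,\mathcal H_M$ and measures $\mathbb P_i\in\mathcal Q$ with $\mathbb P_i(\mathcal H_i)\ge\alpha$. In the instances below, $f=0$ wherever it is not specified.

*The first term.* Minimize $x$ over $[0,1]$. If $f\equiv0$, the scheme must return $0$. If $f=1-x$ on $\mathcal H_i$, it must return $1$. When $f\equiv0$, some $\mathcal H_i$ is sampled with probability at most $N/M$. Hence $N\ge M/3$.

For the second term we may assume $K<\infty$. Put
$$B=400\lceil K\rceil,\qquad R=\lceil24\ln M\rceil,\qquad q=\lfloor n/(RB)\rfloor-3.$$
If $q<1$, the bound $N\ge M/3$ already proves the theorem. Otherwise $q\ge n/(5RB)$, and it suffices to prove that $N\ge qM/3$.

*Hash functions.* Choose maps $\varphi_1,\dots,\varphi_R:[M]\to[B]$ uniformly at random. For $\mathcal S\subset[M]$, call a pair $(r,i)\in[R]\times\mathcal S$ *isolated* if no other element of $\mathcal S$ has the value $\varphi_r(i)$ under $\varphi_r$.

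Suppose $1\le|\mathcal S|\le B/100$, and reveal the values on $\mathcal S$ one at a time. Each repeats an earlier value of the same map with conditional probability at most $1/100$. So there are $R|\mathcal S|/8$ or more repeats with probability at most $(8e/100)^{R|\mathcal S|/8}\le M^{-3|\mathcal S|}$. The number of non-isolated pairs is at most twice the number of repeats. By a union bound we can fix maps such that
$$\text{fewer than }R|\mathcal S|/4\text{ pairs are non-isolated whenever }1\le|\mathcal S|\le B/100.\tag{8}$$

*The decision set.* A vector $\mathbf x$ has one block for each $(r,b)\in[R]\times[B]$. A block consists of three numbers $z_0,z_1,z_2$ and a polynomial $y$ of degree less than $q$. The total dimension is at most $n$.

Let $\mathcal P$ be the set of polynomials of degree less than $q$ with coefficients in $[0,1]$. For $i\in[M]$ and $p\in\mathcal P$, let $\mathbf x[i,p]$ have $(z_0,z_1,z_2,y)=(1,i,i^2,p)$ in each block $(r,\varphi_r(i))$, and zeros elsewhere. Let $\mathcal X$ be the convex hull of these points, and let $\mathbf c=0$.

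Every $\mathbf x\in\mathcal X$ is a convex combination $\sum_it_i\mathbf x[i,p_i]$. In the block $(r,\varphi_r(i))$ it satisfies
$$z_2-2iz_1+i^2z_0=\sum_{i':\,\varphi_r(i')=\varphi_r(i)}t_{i'}(i'-i)^2.\tag{9}$$

*The constraints on $\mathcal H_0$.* Let $\mathcal F\subset\mathcal Q$ be a finite net of radius $\epsilon/(2K)$ that contains $\mathbb P_0$. By Lyapunov's Theorem, the range of a finite-dimensional atomless vector measure is convex. So we can shrink $\mathcal H_0$ until $\max_{\mathbb Q\in\mathcal F}\mathbb Q(\mathcal H_0)=\alpha$, and then cut it into $RB$ pieces that have equal probability under each $\mathbb Q\in\mathcal F$. On piece $(r,b)$, impose the constraint $z_0\le0$ in block $(r,b)$.

*The constraints on $\mathcal H_i$, $i\in[M]$.* Let $\pi_1,\dots,\pi_M$ be independent and uniform on $\mathcal P$. Given a hidden index $i^*$ and $0<\delta\le1$, put
$$b_{i,l}=\pi_i(l)+\delta\,l^q\,\mathbf 1\{i\ne i^*\},\qquad l\in[2q].$$
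Cut $\mathcal H_i$ into $4qR$ pieces of equal $\mathbb P_i$-probability, labeled $(r,l,\pm)$. On such a piece impose, in block $(r,\varphi_r(i))$,
$$\pm\big(y(l)-b_{i,l}z_0\big)\le\Gamma\,(z_2-2iz_1+i^2z_0).\tag{10}$$
Here $\Gamma=(q+1)(2q)^q$, which bounds $|p(l)-b_{i,l}|$ for all $p\in\mathcal P$.

By (9), the point $\mathbf x[i^*,\pi_{i^*}]$ satisfies every constraint (10). It violates a fraction $1/B$ of the pieces of $\mathcal H_0$. Its error is thus at most $\alpha/B+\epsilon/(2K)\le\epsilon/K$, so the problem is feasible at level $\epsilon/K$.

*Every solution reveals $i^*$.* Suppose $\mathbf x=\sum_it_i\mathbf x[i,p_i]$ has $\operatorname{err}(\mathbf x)\le\epsilon$, and let $\mathcal S=\{i:t_i>0\}$. If $|\mathcal S|\ge B/100$, apply (8) to a subset of size $B/100$. It shows that $z_0>0$ in at least a fraction $3/400$ of the blocks. Then $\operatorname{err}(\mathbf x)\ge3\alpha/400>\epsilon$, a contradiction.

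So (8) applies to $\mathcal S$. More than half of the elements of $\mathcal S$ are then isolated for at least $R/2$ values of $r$. If $\mathcal S\ne\{i^*\}$, one such element $i$ differs from $i^*$. For each isolated pair $(r,i)$, the constraint (10) reads $\pm t_i(p_i(l)-b_{i,l})\le0$.

The difference $p_i(l)-b_{i,l}$ is a polynomial in $l$ of degree exactly $q$. It is therefore nonzero for at least $q$ of the $2q$ values of $l$. Hence $\mathbf x$ violates at least one eighth of the pieces of $\mathcal H_i$, and $\operatorname{err}(\mathbf x)\ge\alpha/8>\epsilon$. We conclude that $\mathcal S=\{i^*\}$, so $i^*$ is the value of $z_1$ in any nonzero block of $\mathbf x$.

*Finding $i^*$ takes many samples.* Let $\Pr_i$ be the law of the run when $i^*=i$. Let $\Pr_0$ be its law when the term $\delta l^q$ is present for every index. Let $G_i$ be the event that the scheme sees at most $q$ of the numbers $b_{i,1},\dots,b_{i,2q}$ and does not return a point of the form $\mathbf x[i,p]$. Correctness requires $\Pr_i(G_i)\le1/3$. In any run at most $N/(q+1)+1$ of the events $G_i$ fail, so
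$$\frac1M\sum_i\Pr\nolimits_0(G_i)\ge1-\frac1M\Big(\frac N{q+1}+1\Big).$$

Split $G_i$ according to the set $\mathcal J$ of those $l$ for which $b_{i,l}$ is seen. Each part is determined by $(b_{i,l})_{l\in\mathcal J}$ and by independent data that have the same law under $\Pr_0$ and $\Pr_i$. Since $|\mathcal J|\le q$, the vector $(\pi_i(l))_{l\in\mathcal J}$ has a density. The two laws of $(b_{i,l})_{l\in\mathcal J}$ are translates of one another by $O(\delta)$, so their total variation distance tends to zero with $\delta$.

Thus $\Pr_i(G_i)-\Pr_0(G_i)\to0$ as $\delta\to0$. It follows that $N/(q+1)+1\ge2M/3$, and hence $N\ge qM/3$. ■

The same sets show that both adaptivity and convexity are needed in Theorem 1. Part (a) below also shows that Corollary 1 is optimal up to constants.

**Proposition 1** *Let $\mathcal Q$, $\epsilon$ and $\tau$ be as in Theorem 2, and let $K=\infty$. Affine constraints require $N\ge n\tau/(C\epsilon)$ if*

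(a) *all sample points must be chosen before any constraint is seen, or*

(b) *$\mathcal X$ is allowed to be nonconvex.*

**Proof:** (a) Take $q=n$, $\mathcal X=\mathcal P$, $\mathbf c=0$, and $\pi$ uniform on $\mathcal P$. Cut one set $\mathcal H_i$ into $4n$ pieces of equal $\mathbb P_i$-probability, and impose $\pm(p(l)-\pi(l))\le0$, $l\in[2n]$. Every $p\ne\pi$ violates more than a quarter of the pieces, so the scheme must return $\pi$. This has probability zero on the event that fewer than $n$ samples lie in $\mathcal H_i$. The sample points do not depend on $i$, so $N\ge2nM/3$.

(b) For $n\le3$ use $N\ge M/3$. Otherwise repeat the proof of Theorem 2 with $R=B=1$ and $q=n-3$. Take $\mathcal X=\{\mathbf x[i,p]:i\in[M],\,p\in\mathcal P\}$, and impose no constraints on $\mathcal H_0$. Then $\mathbf x[i^*,\pi_{i^*}]$ has error zero, and every solution reveals $i^*$. Hence $N\ge qM/3$. ■

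## 7 Tiling by Prohorov balls

We now return to the setting of [11]. Let $\mathcal H=\mathbf R^m$ carry a norm. Let $\mathcal Q$ be the union of $k$ Prohorov balls of radius $\beta<\epsilon$, whose centers $\mathbb Q_1,\dots,\mathbb Q_k$ can only be sampled. Define the robust constraint
$$f_\beta(\mathbf x,\mathbf h)=\sup\{f(\mathbf x,\mathbf z):\|\mathbf z-\mathbf h\|\le\beta\}.$$
In this section $d$ bounds the VC dimension of $f_\beta$.

**Corollary 2** *Let $\gamma=\epsilon-\beta$ and $K\ge16$. A point with $\operatorname{err}(\mathbf x)\le\epsilon$ and $\mathbf c^T\mathbf x\le v(\beta+\gamma/K)$ can be found, with probability at least $2/3$, from*
$$\tilde O\big((k+dk/K+d\sqrt k)/\gamma\big)$$
*samples of the centers, provided (1) is feasible at level $\beta+\gamma/K$. For $f(\mathbf x,(h_0,\mathbf h))=h_0+\mathbf h^T\mathbf x$ one can take $d=n+1$. For this $f$, the $\ell_1$ norm, and $\gamma\le1/C$, the worst-case number of samples is at least*
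$$\frac k{C\gamma}\Big(1+\frac n{K\ln(k/\gamma)}\Big).$$

**Proof:** By the Strassen-Dudley Theorem (see [11]), a measure lies in the ball around $\mathbb Q_j$ if and only if it can be coupled with $\mathbb Q_j$ so that the two points are more than $\beta$ apart with probability at most $\beta$. Hence
$$\operatorname{err}(\mathbf x)\le\min\Big\{1,\ \beta+\max_j\mathbb Q_j\big(f_\beta(\mathbf x,\mathbf H)>0\big)\Big\}.$$
Equality holds when $\mathcal A(\mathbf x)\ne\emptyset$. To see this, move every $\mathbf h$ with $f_\beta(\mathbf x,\mathbf h)>0$ to a point of $\mathcal A(\mathbf x)$ within distance $\beta$, and move up to $\beta$ of the remaining mass into $\mathcal A(\mathbf x)$.

So, for $0\le a<1-\beta$, problem (1) at level $\beta+a$ is the problem for $f_\beta$ and $\{\mathbb Q_1,\dots,\mathbb Q_k\}$ at level $a$. Theorem 1 gives the upper bound. In the affine case $f_\beta=h_0+\mathbf h^T\mathbf x+\beta\|(1,\mathbf x)\|_*$, where $\|\cdot\|_*$ is the dual norm. Its violation sets belong to a linear family with $n+1$ parameters.

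For the lower bound, apply Theorem 2 at level $\gamma$ to $k$ mutually singular atomless measures. Their spread is at least $k/2$. Rescale the hard instances $\mathbf a(\mathbf H)^T\mathbf x+b(\mathbf H)$ so that $\mathcal X\subset[-1,1]^n$. Let $\mathbb Q_j$ be the law of $(b(\mathbf H)-\beta,\mathbf a(\mathbf H))$ under the $j$-th measure. Since $\|(1,\mathbf x)\|_\infty=1$ on $\mathcal X$, the robust constraints are exactly those of the hard instances. Each sample from a center can be simulated by one sample in the sense of Section 2. ■

## 8 Conclusion

For affine constraints, the number of samples needed for an $(\epsilon,K)$-solution is $\tau(1+n/K)/\epsilon$ in the range $K\le\sqrt\tau$, and for all $K$ once $\tau\ge n^2$. Near-optimality costs the product of the dimension and the spread. Each doubling of the conservatism halves this cost, until the spread alone remains or $K$ reaches $\sqrt\tau$. For a union of $k$ Prohorov balls the same law holds in the worst case, with $k$ in place of $\tau$ and $\epsilon-\beta$ in place of $\epsilon$.

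The two bounds match in the following sense. They evaluate the spread at the tolerances $\epsilon/4$ and $600\epsilon$, and they differ by a power of $\ln(kn/\epsilon)$ that we have not tried to optimize. For families with many parameters $\ln k$ can itself be large, and the sharp dependence on it is open.

We have not determined the sample size when $K>\sqrt\tau$ and $\tau<n^2$, where the term $n\sqrt\tau$ separates the bounds. Nor do we know whether the VC dimension in Theorem 1 can be replaced by $n$ for arbitrary convex constraints. Finally, the scheme solves sampled problems with discarding, which are hard in general. The best trade-off available to polynomial-time schemes remains to be found.
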